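# Smoothing Risk Functions over the Initial Capital: Which Perturbations Give Correct Gradients?

Claude

*Autonomous unpublished manuscript*

## Abstract

The probability of ruin and related risk functions can be smoothed by randomly perturbing the initial capital, or the outcome of each period. The known convergence result for the gradients assumes that the risk function is regular. We ask whether a suitable law of the perturbation can replace this assumption. We consider discrete time risk processes that are uniformly smooth in the decision, have bounded densities, and are rarely near zero at two dates. For this class we find, up to absolute constants, the worst-case distance from limits of smoothed gradients to Clarke's subdifferential. It vanishes if and only if the perturbations of all periods have asymptotically the same law, and this law is asymptotically invariant in total variation under multiplication by each nonzero number. Every nonzero perturbation of fixed shape fails this test and, for some affine process, creates local minimizers that converge to a nonstationary point. A Gaussian kernel with bandwidth drawn log-uniformly from $[\epsilon^2,\epsilon]$ passes it. The condition on two dates cannot be dropped. For a given process, however, a fixed kernel gives correct limits at almost every initial capital.

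## 1 Introduction

Policies under uncertainty are often judged by the probability of ruin, the shortfall at the default time, and similar indicators. These are extended expected utilities

$$U(x)=\mathbf E\,u(R(x)),$$

where the risk process $R(x)=(R_1(x),\dots,R_T(x))$ depends on a decision $x\in\mathbb R^n$ and $u$ is discontinuous. Sampled gradients miss the jumps of $u$. Ermoliev and Norkin [4] therefore proposed to smooth $U$ over a parameter, such as the initial capital. For small random vectors $\eta^k$ one minimizes

$$U_k(x)=\mathbf E\,U(x,\eta^k),\qquad U(x,y)=\mathbf E\,u(R(x)+y). \tag{1}$$

Local search is justified if all limits of subgradients of $U_k$ are Clarke subgradients of $U$. This property is known as gradient consistency (see [2]).

Smoothing a Lipschitz function over decisions is always consistent [5]. For smoothing over parameters, consistency is proved in [4, Proposition 5.3] when $U(x,y)$ is *regular in* $x$, that is, when Clarke's derivative in $x$ does not grow if $y$ is allowed to vary too. Approximations of type (1) are also widely used for chance constraints [6]–[8]. Convergence of stationary points is obtained in [6], [7] under further distributional assumptions. For families definable in an o-minimal structure, consistency holds on an open dense set of decisions [10]. It can nevertheless fail in very simple models.

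**Example 1.1** (a spurious minimizer). Let $n=T=1$. With probabilities $4/15$, $4/15$, $7/15$, let $R(x)$ equal $x-\sigma_1$, $2(x-\sigma_2)$, $\sigma_3-x$. Here $\sigma_1,\sigma_2,\sigma_3$ are uniform on $[0,1]$, $[-1,0]$, $[-1,1]$. For $|x|<1$ the probability of ruin is $1/2-x/30$. Add $\epsilon\eta$ to the capital, where $\eta$ has the logistic distribution function $\mathcal F$. The derivative of the smoothed probability at $x=\epsilon z$ tends to

$$-\tfrac1{30}+\tfrac4{15}\,[\mathcal F(2z)-\mathcal F(z)].$$

This equals $-1/30$ at $z=0$ and $1/450$ at $z=\ln2$. So for every small $\epsilon$ there is a local minimizer in $(0,\epsilon\ln 2)$.

The cause is that one perturbation moves the ruin threshold by $\epsilon\eta$ in the first regime and by $\epsilon\eta/2$ in the second. One can scale the noise by the gradient of the outcome, as in the induced smoothing of Brown and Wang [1]. For affine outcomes this is smoothing over decisions again. We ask instead whether the law of $\eta^k$ can be chosen once, with no knowledge of the process, so that regularity becomes unnecessary.

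The answer is governed by a number $\Delta\in[0,2]$ that measures how far the laws of the perturbations are from being invariant under dilations. Consider smooth processes with gradients bounded by $\Gamma$, densities bounded by $L$ and negligible ties, and utilities that are bounded by one and smooth on each orthant. We prove that the worst-case error of the limiting gradients is of exact order $TL\Gamma\Delta$, in every dimension $n$. For a perturbation of the initial capital, the condition $\Delta=0$ is Reiter's asymptotic invariance [9] on the multiplicative group of nonzero reals. To our knowledge, neither its necessity nor its sufficiency for gradient consistency has been observed before.

Section 2 states the assumptions and computes $\Delta$ in examples. Section 3 reduces a risk function locally to one-period functions. Section 4 compares smoothing over capital with smoothing over decisions. Section 5 proves the main result, Theorem 5.1, and discusses the cost in variance, ties, and generic initial capital. Section 6 applies the result to the stochastic quasigradient procedure of [4].

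## 2 Examples

We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, $\mathbb B$ for the unit ball, and $\operatorname{Lip}$ for the Lipschitz constant in $x$. The law of $\zeta$ is $\mathcal L(\zeta)$, and $\|\cdot\|$ is the total variation norm, so two laws are at distance at most 2. Clarke's subdifferential and directional derivative [3] are $\partial U$ and $U^o$.

### 2.1 Risk processes

**Assumption S** (smoothness). *Each $R_t(\cdot,\omega)$ is differentiable, $|\nabla R_t|\le\Gamma$, and $|\nabla R_t(x)-\nabla R_t(x')|\le\mu(|x-x'|)$. The function $\mu$ is nonrandom, bounded and nondecreasing, with $\mu(0+)=0$.*

**Assumption P** (bounded densities). *For all $x$ and $t$, the variable $R_t(x)$ has a density bounded by $L$.*

**Assumption N** (negligible ties). *There is a function $\theta$ with $\theta(0+)=0$ such that*

$$\mathbf P\{R_t(x)\in A,\ |R_s(x)|\le r\}\le\theta(r)\,|A|$$

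*for all $x$, $s\ne t$, $r>0$ and intervals $A\subseteq[-r,r]$.*

Assumption P is that of [4], and no continuity of the densities is required. Assumption N is void for $T=1$. Both hold, with $\theta(r)=2L^2r$, if each increment of the process has a conditional density bounded by $L$ given the past.

### 2.2 Utility functions

**Assumption U.** *The function $u$ is Borel, $|u|\le1$, and on each open orthant of $\mathbb R^T$ it has a bounded, uniformly continuous gradient.*

The ruin indicator $I\{\min_t z_t<0\}$ is the main example. The utilities defining partial expected profit and expected shortfall in [4] are linear on each orthant. They are covered, after a cutoff and a normalization, when the process and the perturbations are bounded.

Let $\Lambda$ be a Lipschitz constant of $u$ on each open orthant in the maximum norm. If $|z-z'|_\infty\le h$, then

$$|u(z)-u(z')|\le\Lambda h+2\sum_t I\{|z_t|\le h\}.$$

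Under S, P and U the function $U(x,y)$ is therefore Lipschitz in $(x,y)$.

### 2.3 Perturbations

Throughout, $\eta^k$ are random vectors in $\mathbb R^T$ that are independent of the process and tend to zero in probability. Their laws are otherwise arbitrary. Perturbing the initial capital means that all components of $\eta^k$ coincide. The functions $U_k$ have a common Lipschitz constant and converge uniformly to $U$.

**Definition 2.1.** The *dilation defect* of the sequence $\eta^k$ is

$$\Delta=\sup_{1\le a\le2}\ \limsup_{k\to\infty}\ \frac1{T^2}\sum_{s,t=1}^T\big\|\mathcal L(-a\eta^k_s)-\mathcal L(\eta^k_t)\big\|.$$

**Example 2.1** (fixed shape). Let $\eta^k=\epsilon_k\eta$. The equality $\mathcal L(-2\eta_t)=\mathcal L(\eta_t)$ forces $\eta_t=0$ a.s. Hence $\Delta>0$ unless $\eta=0$ a.s. This covers both the common and the separate perturbations of [4, Example 3.2].

**Example 2.2** (conservative smoothing). If all components of $\eta^k$ are negative a.s., then $\Delta=2$. The ramp approximation of [6] is of this kind.

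**Example 2.3** (random bandwidth). Perturb the initial capital by $\delta\xi$, where $\delta=\epsilon^{1+\tau}$, $0<\epsilon<1$. Here $\xi$ is standard normal and $\tau$ is an independent uniform variable on $[0,1]$. Since $\xi$ is symmetric and $\ln\delta$ is uniform on an interval of length $\ln(1/\epsilon)$,

$$\|\mathcal L(a\delta\xi)-\mathcal L(\delta\xi)\|\le\frac{2\,|\ln|a||}{\ln(1/\epsilon)},\qquad a\ne0.$$

Thus $\Delta=0$ along every sequence $\epsilon_k\to0$.

## 3 Risk functions

In the proofs we take $\Gamma=1$, which is achieved by rescaling $x$.

Fix a decision $x^0$ and put $R^0=R(x^0)$. Almost surely no coordinate of $R^0$ is zero. Let $J_t$ be the jump of $u$ as its $t$-th argument passes upward through zero, the other arguments being held at $R^0_s$. Then $|J_t|\le2$. Define

$$V_t(x,y_t)=\mathbf E\big[J_t\,I\{R_t(x)+y_t>0\}\big],\qquad H(x,y)=U(x,y)-\sum_tV_t(x,y_t).$$

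By S and P, each $V_t(\cdot,y_t)$ has Lipschitz constant at most $4L$. So $H(\cdot,y)$ is Lipschitz uniformly in $y$. The next statement says that $H$ is almost linear near $x^0$.

**Proposition 3.1** (Splitting into one-period functions). *Assume S, P, N and U. Then there are a vector $w$ and numbers $\beta(r)\to0$, $r\to0$, such that for $|y|_\infty\le r$ the function $H(\cdot,y)-\langle w,\cdot\rangle$ has Lipschitz constant at most $\beta(r)$ on $x^0+r\mathbb B$.*

**Proof.** Put $W=\sum_t\partial_tu(R^0)\nabla R_t(x^0)$ and $w=\mathbf EW$. The vector $W$ is bounded. It suffices to consider $x,x'$ in the ball with $h=|x-x'|\le r$. Let $Q=R(x)+y$ and $Q'=R(x')+y$. Both are within $2r$ of $R^0$ in the maximum norm, and $|Q-Q'|_\infty\le h$. The increment to be estimated is $\mathbf EX$, where

$$X=u(Q')-u(Q)-\sum_tJ_t\big(I\{Q'_t>0\}-I\{Q_t>0\}\big)-\langle W,x'-x\rangle .$$

We distinguish three cases. All estimates are uniform in $x,x',y$, and $o(1)$ refers to $r\to0$.

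(a) *All $|Q_t|>h$.* Then $Q$ and $Q'$ lie in one orthant, the sum vanishes, and $X=O(h)$. If also all $|R^0_t|>2r$, then $R^0$ lies in the same orthant. In that case $X=o(1)h$, by the mean value theorem and the uniform continuity of $\nabla u$ and $\nabla R_t$. The additional condition fails with probability at most $4TLr$. So this case contributes $o(1)h$.

(b) *For some $t$, $|Q_t|\le h$ and $|R_s(x)|>2r$ for all $s\neq t$.* For $s\ne t$ the numbers $Q_s,Q'_s,R^0_s$ have the same sign. Also $|Q_t|,|Q'_t|\le2r$. Hence $u(Q)$ and $u(Q')$ are each within $2\Lambda r$ of the corresponding one-sided limit in the definition of $J_t$, and $X=O(r)$. This case has probability at most $2TLh$, so it contributes $O(r)h$.

(c) *For some $s\ne t$, $|Q_t|\le h$ and $|R_s(x)|\le2r$.* Then $R_t(x)$ lies in a fixed interval of length $2h$ inside $[-2r,2r]$. By N this case has probability at most $2T^2\theta(2r)h$. Since $X$ is bounded, it contributes $o(1)h$. □

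## 4 Stochastic smoothing over capital and over decisions

Let $\varphi$ be the standard normal density and $\varphi_\delta(z)=\varphi(z/\delta)/\delta$. For a scalar random variable $\zeta$ define

$$d(a)=\|\mathcal L(a\zeta)-\mathcal L(\zeta)\|,\qquad a\neq0 .$$

This function is lower semicontinuous and satisfies $d(ab)\le d(a)+d(b)$ and $d(1/a)=d(a)$.

**Proposition 4.1** (Comparison of the two smoothings). *Assume that*

*(i) $V(x,y)=\mathbf E[J\,I\{f(x)+y>0\}]$, where $|J|\le2$ and the scalar outcome $f(x)=f(x,\omega)$ satisfies S and P with $\Gamma=1$;*

*(ii) $\zeta$, $\xi$, $Z$ are independent, with $\xi\in\mathbb R$ and $Z\in\mathbb R^n$ standard normal.*

*Then*

$$\operatorname{Lip}\big[\mathbf EV(\cdot,\zeta)-\mathbf EV(\cdot+\zeta Z,0)\big]\le L\,\mathbf E\big[(6+2\xi^2)\,d(\xi)\big]+\mathbf E\,e(|\zeta|), \tag{2}$$

*where $e(\delta)=4L\,\mathbf E[|Z|^2\mu(\delta|Z|)]$ is bounded and tends to zero with $\delta$.*

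**Proof.** We have $\|\mathcal L(\zeta\xi)-\mathcal L(\zeta)\|\le\mathbf Ed(\xi)$. Hence replacing $\mathbf EV(\cdot,\zeta)$ by $\mathbf EV(\cdot,\zeta\xi)$ changes the left side of (2) by at most $4L\,\mathbf Ed(\xi)$. By the symmetry of $\xi$ and $Z$, it remains to estimate $D=\mathbf ED_{|\zeta|}$, where

$$D_\delta(x)=\mathbf EV(x,\delta\xi)-\mathbf EV(x+\delta Z,0),\qquad D_0=0.$$

For $\delta>0$ both terms are differentiable, with gradients bounded by $4L$. Thus $\nabla D=\mathbf E\nabla D_{|\zeta|}$.

Write $f=f(x)$ and $g=\nabla f(x)$. The first term has gradient $\mathbf E[Jg\,\varphi_\delta(f)]$. The second has gradient

$$\delta^{-1}\mathbf E\big[J\,I\{f(x+\delta Z)>0\}\,Z\big].$$

Given $Z=z$, replace $f(x+\delta z)$ by $f+\delta\langle g,z\rangle$. The two differ by at most $\delta|z|\mu(\delta|z|)$. By P at the point $x+\delta z$, the indicator changes with probability at most $2L\delta|z|\mu(\delta|z|)$. So the gradient changes by at most $e(\delta)$. Integration over $Z$ now gives

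$$\Big|\nabla D_\delta(x)-\mathbf E\big[Jg\,\big(\varphi_\delta(f)-\varphi_{\delta|g|}(f)\big)\big]\Big|\le e(\delta), \tag{3}$$

where the integrand is zero if $g=0$.

We average (3) over $\delta=|\zeta|$. Fubini's theorem applies because $|g|\varphi_{\delta|g|}\le\varphi_\delta$ and $\mathbf E\varphi_\delta(f)\le L$. Put $q(z)=\mathbf E[\varphi_{|\zeta|}(z);\,\zeta\ne0]$, which is smooth for $z\neq0$. Since $|g|\le1$ and $f$ has density at most $L$,

$$|\nabla D(x)|\le2L\int\sup_{0<a\le1}|a\,q(z)-q(z/a)|\,dz+\mathbf Ee(|\zeta|). \tag{4}$$

The supremum allows for arbitrary dependence between $f$ and $g$.

Let $\kappa(z)=(zq(z))'$. The derivative of $q(z/b)/b$ in $b$ is $-\kappa(z/b)/b^2$. Therefore

$$|a\,q(z)-q(z/a)|\le a\int_a^1|\kappa(z/b)|\,\frac{db}{b^2}\le\int_0^1|\kappa(z/b)|\,\frac{db}{b}.$$

Integrating in $z$ shows that the integral in (4) is at most $\int|\kappa|$.

Finally, $(z\varphi_\delta(z))'=(1-z^2/\delta^2)\varphi_\delta(z)$ and $\int(1-a^2)\varphi(a)\,da=0$. Hence $\kappa$ is the density of the signed measure

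$$\int(1-a^2)\varphi(a)\,\big[\mathcal L(a\zeta)-\mathcal L(\zeta)\big]\,da .$$

It follows that $\int|\kappa|\le\mathbf E[(1+\xi^2)d(\xi)]$. Together with (4) and the first replacement, this gives (2). □

## 5 Optimality conditions

### 5.1 Mollifier subdifferential

**Definition 5.1** (cf. [4], [5]). The *mollifier subdifferential* $\partial_mU(x)$ is the set of limits of vectors $v^j\in\partial U_{k_j}(x^j)$ with $k_j\to\infty$ and $x^j\to x$.

**Theorem 5.1** (Worst-case error of parametric smoothing). *Let $\eta^k\to0$ in probability, with dilation defect $\Delta$.*

*(i) There is an absolute constant $C$ such that, under Assumptions S, P, N and U, for every $x$*

$$\partial U(x)\subseteq\operatorname{co}\partial_mU(x)\subseteq\partial U(x)+C\,TL\Gamma\Delta\,\mathbb B .$$

*(ii) Let $\Delta>0$. For all $n$, $L$, $\Gamma$ there is a process, affine in $x$ and satisfying S, P and N, with the following properties. Its ruin probability $U$ is affine near the origin, with*

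$$|\nabla U(0)|=TL\Gamma\Delta/64 .$$

*Along a subsequence, the functions $U_k$ have local minimizers that converge to the origin. In particular, $0\in\partial_mU(0)$.*

**Proof of (i).** Each difference quotient of $U$ is a limit of difference quotients of $U_k$. By Lebourg's mean value theorem [3, Theorem 2.3.7], it follows that $U^o(x;l)\le\max\{\langle v,l\rangle:v\in\partial_mU(x)\}$ for all $l$. This is the first inclusion.

For the second, let $\zeta^k$ be a coordinate of $\eta^k$ chosen uniformly at random, and let $d_k$ be its function $d$. By convexity of the norm, for $1\le a\le2$,

$$\limsup_k\sum_t\|\mathcal L(\eta^k_t)-\mathcal L(-a\zeta^k)\|\le T\Delta,\qquad\limsup_kd_k(-a)\le\Delta .$$

Every $a$ with $|a|\ge1$ is a product of at most $2+\log_2|a|$ numbers from $[-2,-1]$. Using the properties of $d_k$ and the triangle inequality, we get

$$\limsup_k\sum_t\|\mathcal L(\eta^k_t)-\mathcal L(\zeta^k)\|\le2T\Delta,\qquad\limsup_kd_k(a)\le\big(2+|\log_2|a||\big)\Delta\quad(a\ne0). \tag{5}$$

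Fix $x^0$ and use the decomposition of Section 3. We compare $U_k$ with $\bar U_k(x)=\mathbf EU(x+\zeta^kZ)$. The difference is the sum of three functions:

$$\begin{aligned}U_k-\bar U_k={}&\big[\mathbf EH(\cdot,\eta^k)-\mathbf EH(\cdot+\zeta^kZ,0)\big]\\&+\sum_t\big[\mathbf EV_t(\cdot,\eta^k_t)-\mathbf EV_t(\cdot,\zeta^k)\big]\\&+\sum_t\big[\mathbf EV_t(\cdot,\zeta^k)-\mathbf EV_t(\cdot+\zeta^kZ,0)\big].\end{aligned}$$

We estimate their Lipschitz constants on $x^0+(r/2)\mathbb B$ as $k\to\infty$.

The events $|\eta^k|_\infty>r$ and $|\zeta^kZ|>r/2$ have vanishing probability. So, by Proposition 3.1, the first constant is at most $2\beta(r)+o(1)$. By (5), the second is at most $8TL\Delta+o(1)$. By Proposition 4.1, (5) and Fatou's lemma, which applies since $d_k\le2$, the third is at most

$$TL\Delta\;\mathbf E\big[(6+2\xi^2)(2+|\log_2|\xi||)\big]+o(1).$$

Let $C$ be 8 plus this finite expectation.

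Fix a unit vector $l$ and $\alpha>0$. For small $r$, the difference quotients of $U$ in direction $l$ within $x^0+r\mathbb B$ are at most $U^o(x^0;l)+\alpha$. Those of $\bar U_k$ within $x^0+(r/2)\mathbb B$ are then at most $U^o(x^0;l)+\alpha+o(1)$. Hence every $v\in\partial_mU(x^0)$ satisfies

$$\langle v,l\rangle\le U^o(x^0;l)+\alpha+2\beta(r)+CTL\Delta .$$

Let $r\to0$ and then $\alpha\to0$. Since $l$ is arbitrary, the second inclusion follows.

**Proof of (ii).** The process will depend only on the first decision variable, which we call $x$. Choose $a\in[1,2]$ and pass to a subsequence on which

$$\sum_{s,t}\|\mathcal L(-a\eta^k_s)-\mathcal L(\eta^k_t)\|\ge T^2\Delta/2 .$$

Choose $h_k>0$ with $h_k\to0$ such that the events $E_k=\{|\eta^k|_\infty\le h_k\}$ have probability tending to one. There are continuous functions $p^k_{st}:\mathbb R\to[0,1]$ with

$$\mathbf E\big[p^k_{st}(-a\eta^k_s)-p^k_{st}(\eta^k_t);\,E_k\big]\ge\tfrac12\|\mathcal L(-a\eta^k_s)-\mathcal L(\eta^k_t)\|-o(1). \tag{6}$$

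Only their values on $[-2h_k,2h_k]$ enter (6), so we may take them to vanish outside $[-3h_k,3h_k]$.

Put $b=1/(TL)$ and $r_k=\sqrt{h_k}$. Pass to a further subsequence on which $h_k<1$ and the intervals $[r_k-3h_k,r_k+3h_k]$ are disjoint and lie in $(0,b)$. Define

$$p_{st}(\sigma)=\frac L{8T}\sum_kp^k_{st}(\sigma-r_k),\qquad p_0(\sigma)=\gamma\,I\{|\sigma|\le b\},\qquad\gamma=\frac{L\Delta}{64}.$$

Each $p_{st}$ is bounded by $L/(8T)$ and continuous on $(0,\infty)$.

The process is a mixture of regimes. A regime $(t,c,p)$ has probability $\int p$. In it, $R_t(x)=c(x-\sigma)$, where $\sigma$ has density proportional to $p$. All other coordinates are *inactive*, meaning that they equal a variable uniform on $[1,1+2/L]$. We use the regimes

$$(t,\,1,\,p_{st})\ \text{ and }\ (s,\,-1/a,\,p_{st})\ \text{ for all }s,t;\qquad(t,\,1,\,p_0)\ \text{ for all }t.$$

Their total probability is less than $bTL=1$. With the remaining probability all coordinates are inactive.

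Assumption S holds with $\Gamma=1$. The density of each $R_t(x)$ is at most $(1+a)L/8+\gamma+L/2\le L$, so P holds. At most one coordinate is ever below 1, so N holds.

For $|y|_\infty<1$, a regime $(t,c,p)$ contributes to $U(x,y)$ the integral of $p$ over $\sigma>x+y_t/c$ if $c>0$, and over $\sigma<x+y_t/c$ if $c<0$. At $y=0$ the two regimes of a pair $(s,t)$ thus contribute the constant $\int p_{st}$. Consequently

$$U(x)=\text{const}-T\gamma x,\qquad|x|<b .$$

Now write $U_k(x)=\mathbf E[U(x,\eta^k);E_k]+\mathbf E[U(x,\eta^k);E_k^c]$. The second term has Lipschitz constant $o(1)$. The first is continuously differentiable near $r_k$, and its derivative at $r_k$ is

$$-T\gamma\,\mathbf P(E_k)+\frac L{8T}\sum_{s,t}\mathbf E\big[p^k_{st}(-a\eta^k_s)-p^k_{st}(\eta^k_t);E_k\big].$$

By (6) this is at least $-T\gamma+TL\Delta/32-o(1)=T\gamma-o(1)$. So for large $k$ the function $U_k$ is strictly increasing near $r_k$.

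Fix $\rho\in(0,b)$. Uniform convergence gives $U_k(-\rho)>U_k(r_k)$ for large $k$. The minimum of $U_k$ over $[-\rho,r_k]$ is therefore attained at an interior point. Letting $\rho$ tend to zero slowly with $k$ gives the required local minimizers. □

**Corollary 5.1** (Criterion of consistency). *For a sequence $\eta^k\to0$ in probability, the following are equivalent.*

*(i) $\operatorname{co}\partial_mU(x)=\partial U(x)$ for all $x$ and all processes and utilities satisfying S, P, N and U.*

*(ii) For every affine process satisfying S, P and N, all cluster points of local minimizers of the smoothed ruin probabilities are Clarke stationary.*

*(iii) $\|\mathcal L(a\eta^k_s)-\mathcal L(\eta^k_t)\|\to0$ for all $s,t$ and all $a\ne0$.*

**Proof.** Clearly (i) implies (ii). By Theorem 5.1, (ii) implies $\Delta=0$, and $\Delta=0$ implies (i). Condition (iii) gives $\Delta=0$ by definition, and the converse follows from (5). □

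### 5.2 The cost in variance

Suppose the initial capital is perturbed by a variable with continuous density $K$. The stochastic gradient of the ruin probability is then $-K(-R_{t^*})\nabla R_{t^*}$, where $t^*$ minimizes $R_t(x)$ [4, Section 4.1]. Its second moment is at most $TL\Gamma^2\int K^2$. It is proportional to $\int K^2$ when, for example, $T=1$ and $R(x)=x-\sigma$ with $\sigma$ uniform around $x$. For an ordinary kernel of width $\epsilon$, the integral $\int K^2$ has order $1/\epsilon$.

**Proposition 5.1** (Best defect under a variance bound). *Let $B\ge3$. Consider perturbations of the initial capital by variables $\zeta^k$ with $|\zeta^k|\le\epsilon_k\to0$ and densities $K_k$ such that $\epsilon_k\int K_k^2\le B$. Every such sequence has $\Delta\ge1/(4+\log_2B)$, and some such sequence has $\Delta\le2/\log_2B$.*

**Proof.** Let $j=\lceil\log_2(8B)\rceil$. By the Cauchy–Schwarz inequality,

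$$\mathbf P\{|\zeta^k|\le2^{-j}\epsilon_k\}\le(2^{1-j}B)^{1/2}\le1/2 .$$

For $(-2)^{-j}\zeta^k$ this probability is one. Hence $1\le d_k((-2)^{-j})\le j\,d_k(-2)$, which proves the lower bound.

For the upper bound take $K_k(z)=1/(2|z|\ln B)$ on $\epsilon_k/B\le|z|\le\epsilon_k$. Then $\epsilon_k\int K_k^2=(B-1)/(2\ln^2B)\le B$. As in Example 2.3, $d_k(-a)\le2\ln a/\ln B$ for $a\geq1$. □

By Theorem 5.1, reducing the worst-case error to $\alpha TL\Gamma$ at a given width thus requires a variance factor $B=\exp(\Theta(1/\alpha))$ as $\alpha\to0$.

### 5.3 Ties

Without Assumption N, no continuous approximation of the ruin indicator is consistent, whether or not it comes from a perturbation.

**Proposition 5.2** (Failure in the presence of ties). *Let $T\ge2$. Let $u_k$ be continuous, uniformly bounded functions on $\mathbb R^T$ that converge to the ruin indicator at every point without zero coordinates. Then there is an affine process, satisfying S and P with $n=L=\Gamma=1$, whose ruin probability is constant, while $U_k(x)=\mathbf Eu_k(R(x))$ satisfies $\limsup_k|U_k'(0)|\ge1/4$.*

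**Proof.** Let $R(x)=(x-\sigma)c$, where $\sigma$ is uniform on $[0,1]$ and the vector $c$ is independent of $\sigma$. Then $U_k(x)=\mathbf E\int_{x-1}^xu_k(zc)\,dz$, so $U_k'(0)=u_k(0)-\mathbf Eu_k(-c)$.

If $c=(1,-1,\dots,-1)$, then $U\equiv1$ and $U_k'(0)=u_k(0)-1+o(1)$. If $c=\pm(1,\dots,1)$ with equal probabilities, then $U\equiv1/2$ and $U_k'(0)=u_k(0)-1/2+o(1)$. The difference of these two derivatives tends to $1/2$, so one of the two processes has the stated property. □

### 5.4 Almost every initial capital

Theorem 5.1 fixes the capital and varies the process. If the process is fixed instead, the bad values of the capital form a small set, even when ties are present.

**Proposition 5.3** (Consistency at almost every parameter). *Assume that*

*(i) $U(x,y)$, $y\in\mathbb R^m$, is bounded, continuous in $y$, and Lipschitz in $x$ uniformly in $y$;*

*(ii) $\eta^k=\delta_k\eta$, where $\eta$ has a density on $\mathbb R^m$ and $\delta_k>0$ are independent of $\eta$ and tend to zero in probability.*

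*Then there is a set $Y$ of measure zero and first category, depending only on $U$, with the following property. For $y\notin Y$ and every $x$, the mollifier subdifferential defined by $U_k=\mathbf EU(\cdot,y+\eta^k)$ is contained in Clarke's subdifferential of $U(\cdot,y)$ at $x$.*

**Proof.** For an open ball $O$ with rational centre and radius, and a rational vector $l\ne0$, put

$$M_{O,l}(y)=\sup\Big\{\tfrac1\lambda\,[U(x+\lambda l,y)-U(x,y)]:\ \lambda>0,\ \ x,\,x+\lambda l\in O\Big\}.$$

These countably many functions are bounded and lower semicontinuous. Let $Y$ consist of all $y$ that fail to be a Lebesgue point of at least one of them. Then $Y$ has measure zero. It is of first category because the discontinuity points of a semicontinuous function form such a set.

Let $y\notin Y$. As $\delta\to0$, the function $z\mapsto M_{O,l}(y+\delta z)$ tends to $M_{O,l}(y)$ in measure on bounded sets. Since $\eta$ has a density, $\mathbf EM_{O,l}(y+\eta^k)\to M_{O,l}(y)$.

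Every subgradient $v$ of $U_k$ at a point of $O$ satisfies $\langle v,l\rangle\le\mathbf EM_{O,l}(y+\eta^k)$. So every mollifier subgradient at $x\in O$ satisfies $\langle v,l\rangle\le M_{O,l}(y)$. As $O$ shrinks to $x$, the right side tends to Clarke's derivative of $U(\cdot,y)$ at $x$ in direction $l$. The rational directions are dense, and the claim follows. □

With $m=1$ this applies to the initial capital of every process and utility satisfying S, P and U.

## 6 Stochastic optimization procedure

Let $\psi$ be the probability of ruin, and let $\psi_\epsilon$ be its smoothing by the perturbation of Example 2.3. To sample a gradient, simulate one trajectory, find a date $t^*$ at which it is lowest, draw $\tau$, and put

$$G_\epsilon(x)=-\varphi_\delta(R_{t^*}(x))\,\nabla R_{t^*}(x),\qquad\delta=\epsilon^{1+\tau}.$$

This is the estimator of [4] with a Gaussian kernel, except that the bandwidth is drawn afresh at each iteration.

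**Proposition 6.1** (Stochastic gradients with random bandwidth). *Assume S, P and N. Then*

*(i) $\psi_\epsilon\to\psi$ uniformly as $\epsilon\to0$, and all cluster points of vectors $v^k\in\partial\psi_{\epsilon_k}(x^k)$ with $\epsilon_k\to0$, $x^k\to x$ belong to $\partial\psi(x)$;*

*(ii) $\mathbf EG_\epsilon(x)\in\partial\psi_\epsilon(x)$ and $\epsilon^2\,\mathbf E|G_\epsilon(x)|^2\le TL\Gamma^2$.*

**Proof.** Part (i) follows from Example 2.3 and Theorem 5.1.

For (ii), write $\psi_\epsilon(x)=\mathbf E\max_t\Phi(-R_t(x)/\delta)$, where $\Phi$ is the normal distribution function. The integrand is a maximum of continuously differentiable functions, so it is Clarke regular. It has $G_\epsilon(x)$ as a subgradient, and its Lipschitz constant is at most $\Gamma\epsilon^{-2}$. The first claim follows from [3, Theorem 2.7.2]. The density of $\min_tR_t(x)$ is at most $TL$, and $\int\varphi_\delta^2\le1/\delta\le\epsilon^{-2}$. This gives the second claim. □

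These are conditions (31) and (32) of the convergence theorem for the projected stochastic quasigradient procedure [4, Theorem 6.1]. The remaining requirement on the approximations is generalized differentiability, which holds as in [4, Section 4]. That theorem can therefore be applied to $G_\epsilon$ without regularity in $x$ and with its original conditions on the step sizes. Its moment condition permits growth of order $\epsilon^{-2}$, whereas a fixed kernel needs only $\epsilon^{-1}$. This slack is enough to spread the bandwidth over $[\epsilon^2,\epsilon]$.

## Concluding remarks

For smooth risk processes with bounded densities and negligible ties, the regularity of the risk function can be replaced by a condition on the perturbation, which the analyst controls. The perturbation must be asymptotically symmetric and have no preferred scale. It then cannot distinguish scenarios that react to the decision at different rates, and it acts like a perturbation of the decision.

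Theorem 5.1 is asymptotic. Its constants are independent of $n$, but the remainder in Proposition 4.1 is not, and we have not tried to make the constants sharp. Only discrete time is treated. When ties are not negligible, Proposition 5.2 shows that a continuous approximation that is consistent for all processes must use more than the values of the outcomes.

## References

[1] Brown B.M. and Wang Y.-G. (2005), Standard errors and covariance matrices for smoothed rank estimators, *Biometrika*, Vol. 92, pp. 149-158.

[2] Chen X. (2012), Smoothing methods for nonsmooth, nonconvex minimization, *Mathematical Programming*, Vol. 134, pp. 71-99.

[3] Clarke F.H. (1983), *Optimization and Nonsmooth Analysis*, Wiley.

[4] Ermoliev Y. and Norkin V. (2003), Risk and extended expected utility functions: optimization approaches, *Interim Report IR-03-033*, IIASA, Laxenburg, Austria.

[5] Ermoliev Y.M., Norkin V.I. and Wets R.J-B. (1995), The minimization of semicontinuous functions: mollifier subgradients, *SIAM Journal on Control and Optimization*, Vol. 33, pp. 149-167.

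[6] Hong L.J., Yang Y. and Zhang L. (2011), Sequential convex approximations to joint chance constrained programs: a Monte Carlo approach, *Operations Research*, Vol. 59, pp. 617-630.

[7] Kannan R. and Luedtke J. (2021), A stochastic approximation method for approximating the efficient frontier of chance-constrained nonlinear programs, *Mathematical Programming Computation*, Vol. 13; arXiv:1812.07066.

[8] Peña-Ordieres A., Luedtke J.R. and Wächter A. (2020), Solving chance-constrained problems via a smooth sample-based nonlinear approximation, *SIAM Journal on Optimization*, Vol. 30; arXiv:1905.07377.

[9] Reiter H. (1968), *Classical Harmonic Analysis and Locally Compact Groups*, Oxford, Clarendon Press.

[10] Schechtman S. (2024, revised 2026), The gradient's limit of a definable family of functions admits a variational stratification, arXiv:2402.08272.
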